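# DILUTE: Polynomial-Time False Acceptance Control against Many Unknown Backdoor Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference-time backdoor defense can control its false acceptance rate (FAR) using only clean calibration data. The existing guarantee is asymptotic, does not cover power, and assumes that the defender already holds a score that exposes the attack. We show that against insertion attacks it is enough for suitable scores to exist. Suppose the attacker uses up to $k$ unknown triggers, each of which some unknown linear probe of the model's activations would detect in a context of $L$ clean inputs. Our defense, **DILUTE**, learns a score from the calibration set and the unlabeled test set. It attains FAR at most $\alpha$ and power at least $1-\alpha$ in finite samples, in time polynomial in $k$, $1/\alpha$ and the dimension. The clean distribution and the network are arbitrary, and $L$ need only be of order $1/\alpha$ times a polylogarithmic factor. This context length is optimal up to logarithmic factors. For triggers that overwrite the input, or that vary between uses, we prove superpolynomial statistical query lower bounds.

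## 1 Introduction

A backdoored model behaves normally until its input contains a trigger. A deployed filter should let few triggered inputs through, even though its designer has never seen the attack.

Hu et al. (2026) formalized this requirement as control of the FAR, the expected fraction of backdoored inputs among those accepted. Their method, SAFER, takes a fixed score and compares its distributions on clean calibration data and on the test set. It controls the FAR asymptotically, provided backdoored inputs avoid the cleanest-looking range of that score.

This leaves open where the score comes from. An attacker who knows the score can design triggers that do not move it. A network that reacts to a trigger must still represent it in some way, and linear probes of activations can expose backdoored behavior (MacDiarmid et al., 2024). But the defender has no labeled attacks on which to train a probe, and an attacker with many triggers can use a different direction for each. Finding the clean region then resembles learning an intersection of many halfspaces, which is hard under lattice assumptions even with labels (Tiegel, 2024).

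We show that the problem is tractable when triggers are *inserted* into the input. The defender can then insert further clean material, which is exchangeable with the hidden host of the trigger. Signed combinations of these diluted inputs cancel the influence of the host, whatever the network computes. What remains has rank at most $k$, and this allows a score of high degree to be built in polynomial time.

Our contributions are as follows:

- **Problem Formulation:** We replace the known separating score by one unknown linear probe per trigger.
- **Framework and Theory:** We give a polynomial-time defense with finite-sample bounds on both FAR and power (Theorem 1). It needs no density or moment conditions on the clean distribution, no separation between triggers, and no lower bound on how often each trigger is used. To our knowledge, it is the first such guarantee.
- **Lower Bounds:** We show that the context length is nearly optimal (Theorem 2). We also show that two natural enlargements of the attack class defeat every efficient statistical query algorithm (Theorem 3).

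## 2 Related Work

**Backdoor Attacks** Insertion attacks add a sentence (Dai et al., 2019), a combination of ordinary words (Yang et al., 2021), or a pattern blended into a continuous input (Chen et al., 2017). A rare token that is repeated verbatim can be found by counting. Our result matters when no individual part of a trigger is unusual.

**Backdoor Defenses** Spectral signatures use second moments of activations (Tran et al., 2018). STRIP mixes a test input with clean inputs and checks whether the prediction persists (Gao et al., 2019). We borrow this mixing step. Goldwasser et al. (2020) filter arbitrary test inputs using an optimization oracle, and Kalai and Kanade (2021) give evidence that this general task is computationally hard.

**Controllable Sample Selection** Blanchard et al. (2010) and Marandon et al. (2024) learn novelty scores from clean and mixed samples. Their power guarantees rely on solving a classification or density estimation problem. We supply an efficient algorithm for that step under insertion attacks.

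**Learning Mixtures** The closest algorithmic work is Li and Liu (2022), extended by Diakonikolas and Kane (2024). From them we take the idea of repeatedly tensoring features with the input and projecting back to $k$ dimensions. Li and Liu cluster translates of a Poincaré distribution, given samples from it, at Euclidean separation $\log^{1+c}k$. They require weights that are not too small and polynomially related distances. Kalavasis et al. (2026) learn translates of distributions whose characteristic functions decay slowly. In our setting the activation distributions need not be translates of one another, and nothing is known about them outside the hidden probe directions.

Adding noise and extrapolating to zero noise goes back to Cook and Stefanski (1994). Splitting an observation into independent views is known for particular noise families (Leiner et al., 2021). Lemma 1 is a signed, approximate version for arbitrary noise known only through samples.

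## 3 Preliminaries

Inputs belong to a space $\mathcal X$ with an associative and commutative operation $+$ and a neutral element $0$. Examples are multisets of words or sentences under union, and vectors under addition. Clean inputs have law $P$. We write $S_m$ for a sum of $m$ independent clean inputs.

The model provides an activation map $g:\mathcal X\to\mathbb R^d$, scaled so that $\|g\|\le1$. The map is otherwise arbitrary and may be randomized. For instance, it may shuffle a multiset of sentences and run a transformer on the result. All maps are assumed measurable.

**Attacker's Goal** The attacker wants triggered inputs to be accepted. Each test input has the form
$$Y=X+T,\qquad X\sim P,\quad T\sim\nu,$$
and is backdoored when $T\ne0$.

**Defender's Capability** The defender can evaluate $+$ and $g$. It receives $n_0$ clean inputs and $n_1$ test inputs, all independent, and knows neither $P$ nor $\nu$. It accepts a subset $\hat{\mathcal S}$ of the test set. Let $\mathcal D_{\rm poi}$ and $\mathcal D_{\rm clean}$ be the backdoored and clean parts of that set. Following Hu et al. (2026),
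$$\mathrm{FAR}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm poi}|}{1\vee|\hat{\mathcal S}|},\qquad
\mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm clean}|}{1\vee|\mathcal D_{\rm clean}|}.$$

## 4 Methodology

DILUTE (**D**ifferencing and **I**terated **L**ifting for **U**nknown **T**rigger **E**xclusion) has two components, **Score Construction** and **Decision Making**. It takes a target $\alpha\in(0,1)$ and the parameters $k,\pi_0,R,\gamma,L$ of Section 5.

Put $\varepsilon=\alpha\pi_0/12$. Let $N$ be the least power of two with
$$N\ge\max\{2^{16},\,k/\varepsilon,\,R,\,1/\gamma\},$$
and set
$$s=\log_2N,\quad b=\lceil 92s/\varepsilon\rceil,\quad \lambda=2^{-20},\quad H=N^{16},\quad r=N^2 .$$
A *block* is a copy of $S_b$, formed from fresh calibration inputs. For blocks $U_1,U_2,\dots$ we write $U_A=\sum_{a\in A}U_a$.

### 4.1 Score Construction

Powers of a hidden probe stay bounded on clean inputs and grow on triggered ones. The construction maintains $k$ features that keep up with these powers without identifying any probe.

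**Diluted Activations** If $z$ already contains $m$ blocks, we pad it to $L$ clean inputs and average:
$$u(m,z)=\mathbb E\,g(z+S_{L-mb}),\qquad 0\le m\le s.$$
For each $m\ge1$, draw $N^{88}$ paddings once, together with any randomness of $g$. Let $\hat u(m,z)$ be the corresponding empirical average. Then $\hat u$ is a fixed function with $\|\hat u\|\le1$.

**Differences on Cubes** A *cube* is a tuple $\omega=(l;z;U_1,\dots,U_j)$ with $l\ge1$, $j\ge0$ and $l+j\le s$. Its vertices are the pairs $(l+|A|,z+U_A)$ for $A\subseteq[j]$. Its *face* $\omega_C$ keeps $l$, $z$ and the directions indexed by $C\subseteq[j]$. For a function $F$ on vertices, define
$$\nabla F(\omega)=\lambda^{-j}\sum_{A\subseteq[j]}(-1)^{j-|A|}F(l+|A|,z+U_A).$$
The *clean cube* $\omega_{l,j}$ has $z=S_{lb}$ and $j$ independent blocks as directions.

**Removing the Host** For $1\le m\le b$, let
$$Z_m=Y+S_{m-1}+S'_{b-m},\qquad Z'_m=Y+S_{m-1}+S''_{b-m},$$
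where $Y$ and the three sums are independent. These two inputs share the trigger and $m$ clean inputs. We would like $m=0$, which cannot be sampled. The next lemma reaches it by extrapolation.

**Lemma 1.** *Let $f$ be a vector-valued function on $\mathcal X$ with $\|f\|\le M$, and put $a_t=\mathbb Ef(t+S_b)$. For every integer $1\le\sigma\le b/2$,*
$$\Big\|\sum_{m=1}^{\sigma}(-1)^{m-1}\binom\sigma m\mathbb E\big[f(Z_m)f(Z'_m)^\top\big]-\mathbb E\big[a_Ta_T^\top\big]\Big\|_{\rm op}\le 2^{-\sigma}M^2.\tag{1}$$

If $T$ takes at most $k$ values, then $\mathbb E[a_Ta_T^\top]$ has rank at most $k$.

**Iterated Lifting** Start with the feature $\Phi_0\equiv1$ and the set $G_0$ of all cubes. Stage $i=0,\dots,r-1$ has three steps. Each empirical mean uses $N^{190}$ fresh independent draws.

1. *Lift and whiten.* Let
$$\Sigma_i=\frac1s\sum_{l,j}\mathbb E\Big[\big(\mathbb 1_{G_i}\,\nabla(\Phi_i\otimes\hat u)\,\nabla(\Phi_i\otimes\hat u)^\top\big)(\omega_{l,j})\Big].$$
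Let $\hat\Sigma_i$ be its empirical version plus $2N^{-4}I$. Put $\Psi_i=\hat\Sigma_i^{-1/2}(\Phi_i\otimes\hat u)$.

2. *Project.* With $c_m=(-1)^{m-1}\binom sm$, let
$$f_i(z)=\mathbb E\Big[\mathbb 1_{G_i}(1;z;U_2,\dots,U_s)\sum_{m=1}^sc_m\Psi_i(m,z+U_2+\dots+U_m)\Big].$$
Estimate the signed sum in (1) for $f=f_i$ and $\sigma=46s$, replacing each evaluation of $f_i$ by an independent draw of its integrand. Symmetrize the estimate to obtain $\hat\Gamma_i$. Let the rows of $\Pi_i$ be its top $k$ orthonormal eigenvectors, or all of them if there are fewer. Put $\Phi_{i+1}=\Pi_i\Psi_i$.

3. *Cap.* Put
$$G_{i+1}=\{\omega\in G_i:\ \|\nabla\Phi_{i+1}(\omega_C)\|\le H\text{ for every face }\omega_C\}.$$

### 4.2 Decision Making

For each $l\in[s]$, draw $N^{26}$ fresh copies of $(S_{lb-1},U_1,\dots,U_{s-l})$. Given an input $y$, form the cubes
$$(l;\ y+S_{lb-1};\ U_1,\dots,U_{s-l}).\tag{2}$$
The score $W(y)$ is the largest value of $\|\nabla\Phi_i\|$ over all $i\le r$ and all faces of these cubes. We accept $y$ when $W(y)\le H$, that is, when all the cubes lie in $G_r$.

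> **Algorithm 1: DILUTE**
>
> 1. Split the test set into two halves by index.
> 2. Build $\hat u$ and $\Phi_1,\dots,\Phi_r$ from the calibration set and the first half.
> 3. Accept each $y$ in the second half with $W(y)\le H$.
> 4. Repeat with the halves exchanged, and return all accepted inputs.

Each cube has at most $N$ vertices, and each matrix has side at most $kd$. Training and each decision therefore take $\mathrm{poly}(N,L,d)$ arithmetic operations, symmetric eigendecompositions, and evaluations of $+$ and $g$.

## 5 Theoretical Guarantee

All proofs are in Appendix A.

**Assumption 1** (Insertion attack). *The trigger $T$ is independent of $X$ and takes at most $k$ values, including $0$. Also, $\nu(0)\ge\pi_0>0$.*

**Assumption 2** (Existence of probes). *For some $\gamma\in(0,1]$, every $t\neq0$ in the support of $\nu$ has a vector $v$ with $\|v\|\le R$ such that*
$$\Pr\big(|\langle v,g(S_L)\rangle|>1\big)\le\eta,\qquad \mathbb E\langle v,g(t+S_L)\rangle\ge1+\gamma .$$

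Assumption 2 says that the trigger remains readable in a context of $L$ clean inputs. The probe is unknown and may differ between triggers. On triggered contexts, only its mean response is constrained.

Ordinary linear separation is a special case. Suppose $w$ is a unit vector, $\langle w,g(S_L)\rangle\le\theta$ with probability $1-\eta$, and the mean triggered response is at least $\theta+\gamma'$. Replace $g$ by $(g,1)/\sqrt2$. The probe $(\langle w,g\rangle+2)/(\theta+2)$ then satisfies Assumption 2 with $R=4$ and $\gamma=\gamma'/3$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\eta\le N^{-40}$ and*
$$L\ \ge\ L_0:=b\Big\lceil2s+\Big(\frac{8s}{\lambda\gamma}\Big)^2\Big\rceil=O\Big(\frac{\log^3N}{\alpha\pi_0\gamma^2}\Big).$$
*There is an absolute constant $C$ such that, whenever $n_0\ge N^CL$ and $n_1\ge N^C$, Algorithm 1 runs in time $n_1\,\mathrm{poly}(N,L,d)$ and satisfies*
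$$\mathrm{FAR}\le\alpha,\qquad \mathrm{Power}\ge1-\alpha.$$
*Moreover, an input carrying any given trigger $t\ne0$ with $\nu(t)\ge1/N$ is accepted with probability at most $\alpha$.*

The sample sizes do not depend on the dimension $d$, and backdoored inputs may form a majority of the test set.

When the trigger adds a vector to the features, the assumption can be stated for a single input. This covers word counts and summed embeddings.

**Corollary 1.** *Let $\mathcal X=\mathbb R^d$, let Assumption 1 hold with $k\ge2$, and let $\|X\|,\|T\|\le D$ for a known $D\ge1$. Suppose each trigger $t$ has an unknown unit vector $w$ with*
$$\mathbb Ee^{|\langle w,X-\mathbb EX\rangle|}\le2,\qquad \langle w,t\rangle\ge\frac{C'}{\sqrt{\alpha\pi_0}}\log^2\frac{kD}{\alpha\pi_0},$$
*where $C'$ is a large absolute constant. Then $\mathrm{FAR}\le\alpha$ and $\mathrm{Power}\ge1-\alpha$ are attainable with sample size and time per decision polynomial in $d,k,D,1/\alpha,1/\pi_0$.*

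For comparison, consider standard Gaussian features. A trigger moves the squared Mahalanobis score by $\|t\|^2$ on average, against fluctuations of size $\sqrt{2d}$. That score therefore needs $\|t\|$ of order $d^{1/4}$.

## 6 Necessity of the Assumptions

**Context Length** For fixed $\gamma$ and $\pi_0$, the length $L_0$ is optimal up to logarithmic factors.

**Theorem 2.** *Let $\alpha\le1/10$ and $L\le\ln(R/2)/(10\alpha)$. There is an instance satisfying Assumptions 1 and 2, with $k=2$, $\pi_0=1/2$, $\gamma=1$ and $\eta=0$, on which no procedure has both $\mathrm{FAR}\le\alpha$ and $\mathrm{Power}\ge1-\alpha$. This holds at every sample size, even if $P$ and $\nu$ are known.*

**Type of Attack** A statistical query algorithm accesses a distribution through expectations of $[-1,1]$-valued functions, each answered up to a tolerance (Kearns, 1998). When $P$ is known, DILUTE's training is of this kind. In the next theorem the algorithm knows $P$ and may even query the law of backdoored inputs directly.

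**Theorem 3.** *Take $k=R=d$, $\gamma=1$, $\alpha=1/10$, $\pi_0=1/2$, $L=L_0$ and $\eta=N^{-40}$. There are a number $Q=d^{\Omega(\log d/\log\log d)}$ and a random attack of each of the following types:*

*(a) an insertion attack that satisfies Assumption 2 with at most $d$ distinct probes, but has more than $k$ triggers;*

*(b) an attack that overwrites coordinates with one of at most $d$ fixed patterns, each having a linear probe that equals $2$ on triggered inputs and lies in $[-1,1]$ on clean inputs with probability at least $1-\eta$.*

*Against either attack, consider any algorithm making at most $Q$ queries of tolerance $1/Q$. With probability $1-o(1)$, there are valid answers under which its output rule accepts clean and backdoored inputs with probabilities differing by at most $0.1+o(1)$.*

The existence of probes therefore does not suffice on its own. Theorem 1 also uses the fact that the same triggers are repeatedly inserted.

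## 7 Conclusion

Against insertion attacks, FAR control does not require a score chosen in advance. If every trigger is linearly readable in a sufficiently long context, then clean calibration data and an unlabeled test set yield a score in polynomial time. This score gives finite-sample FAR control with nearly full power.

## 8 Limitations

Theorem 1 establishes tractability, and DILUTE as analyzed is not practical. The proof gives $C=200$, the constant in $L_0$ is large, and we report no experiments. The result does not subsume SAFER, which allows any type of attack once a good score is given. Style and syntax attacks, and triggers chosen as a function of the host, fall outside Assumption 1. Both of our guarantees depend on Assumption 2, which the algorithm does not verify. A polylogarithmic gap remains between Theorems 1 and 2.

## 9 Ethical Considerations

The bound on power is an average over clean inputs, so false rejections could concentrate on a small group of users. The hard instances in Theorem 3 are synthetic and do not target any deployed model.

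## A Proofs

### A.1 Auxiliary Lemmas

Put $n=\lfloor L/b\rfloor$. The parameter choices give
$$2^s=N,\qquad\lambda^{s}=N^{-20},\qquad sb\le N^2/2,\qquad \kappa:=\frac{s}{\lambda\sqrt{n-2s}}\le\frac\gamma8 .$$

For a function $a$ on subsets of $[j]$ and disjoint sets $B,C$, write
$$\Delta_Ca(B)=\sum_{A\subseteq C}(-1)^{|C|-|A|}a(B\cup A).$$
Möbius inversion gives $a(A)=\sum_{C\subseteq A}\Delta_Ca(\emptyset)$. Substituting this into the definition gives the product rule
$$\Delta_{[j]}(aa')(\emptyset)=\sum_{C\subseteq[j]}\Delta_Ca(\emptyset)\,\Delta_{[j]\setminus C}\,a'(C).\tag{3}$$

The sets $G_i$ decrease with $i$. Each is closed under taking faces and permuting directions. By Möbius inversion, $\|\Phi_i\|\le NH=N^{17}$ at every vertex of a cube in $G_i$. Also $\|\hat\Sigma_i^{-1/2}\|_{\rm op}\le N^2$ and $\sum_m|c_m|\le N$. Hence the integrand of $f_i$ has norm at most $N^{20}$.

**Lemma 2** (Hoeffding decomposition; see Efron and Stein, 1981). *Let $F$ be a symmetric, square-integrable function of $q$ i.i.d. variables. Let $a(B)$ be its conditional expectation given the variables indexed by $B$, and put $F_A=\Delta_Aa(\emptyset)$. Then the $F_A$ are orthogonal and $a(B)=\sum_{A\subseteq B}F_A$. In particular, by symmetry,*
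$$\mathbb EF_A^2\le\binom q{|A|}^{-1}\mathbb EF^2.$$

Fix $v$ and put $\ell=\langle v,u\rangle$. Fix $z$ and integers $l,c\ge0$ with $l+c\le s$. Apply Lemma 2 to the conditional expectation of $\langle v,g(z+S_{L-lb})\rangle$ given $n-l$ blocks of the padding. Here $a(A)=\ell(l+|A|,z+U_A)$, so
$$\mathbb E\big(\nabla\ell(l;z;U_1,\dots,U_c)\big)^2\le\lambda^{-2c}\binom{n-s}{c}^{-1}\mathbb E\langle v,g(z+S_{L-lb})\rangle^2.\tag{4}$$
In this formula $l=0$ is allowed.

Let $a_{i,t}=\mathbb Ef_i(t+S_b)$ and $\Gamma_i=\sum_t\nu(t)a_{i,t}a_{i,t}^\top$.

**Lemma 3** (Accuracy of the estimates). *With probability at least $1-1/N$ over training, the following hold for all $i<r$, all $m\in[s]$, and all $t$ in the support of $\nu$:*
$$\mathbb E\|(\hat u-u)(m,t+S_{mb})\|^2\le N^{-84},\tag{5}$$
$$\Sigma_i\preceq\hat\Sigma_i\preceq\Sigma_i+3N^{-4}I,\tag{6}$$
$$\|(I-\Pi_i^\top\Pi_i)a_{i,t}\|\le N^{-2}\quad\text{if }\nu(t)\ge1/N.\tag{7}$$

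*Proof.* The left side of (5) has mean at most $N^{-88}$ over the paddings. There are at most $ks\le N^2$ pairs $(m,t)$. By Markov's inequality, (5) fails with probability at most $N^{-2}$.

On $G_i$ we have $\|\nabla(\Phi_i\otimes\hat u)\|\le N^{20}\cdot N\cdot N^{17}=N^{38}$. So each draw used for $\Sigma_i$ has Frobenius norm at most $sN^{76}$. Each draw used for $\hat\Gamma_i$ has Frobenius norm at most $2^{46s}N^{40}=N^{86}$.

Condition on all earlier draws. By Chebyshev's inequality, each empirical mean is within $N^{-6}$ of its expectation, except with probability at most $N^{-4}$. There are $2N^2$ such means, so the total failure probability is at most $3N^{-2}\le1/N$. Outside this event, (6) holds.

Lemma 1 with $M=N^{20}$ then gives $\|\hat\Gamma_i-\Gamma_i\|_{\rm op}\le2N^{-6}$. Since $\Gamma_i$ has rank at most $k$, all eigenvalues of $\hat\Gamma_i$ after the first $k$ are at most $2N^{-6}$. Thus every unit vector $e$ with $\Pi_ie=0$ satisfies
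$$\nu(t)\langle e,a_{i,t}\rangle^2\le e^\top\Gamma_ie\le4N^{-6}.$$
This implies (7). ∎

For the next two lemmas, fix a training outcome satisfying (5)–(7). All expectations are over fresh inputs. For a scalar function $F$, define
$$\rho_{l,j}(F)^2=\mathbb E\big[(\mathbb 1_{G_i}(\nabla F)^2)(\omega_{l,j})\big],\qquad \|F\|_i^2=\frac1s\sum_{l,j}\rho_{l,j}(F)^2,$$
where the dependence of $\rho$ on $i$ is suppressed. We have $\|\Phi_0\|_0=1$. By (6), every unit vector $e$ satisfies
$$\|\langle e,\Phi_{i+1}\rangle\|_{i+1}\le\|\langle e,\Phi_{i+1}\rangle\|_i\le1.\tag{8}$$

**Lemma 4** (Multiplication by a probe on clean inputs). *Let $v$ be a probe from Assumption 2. For every $i<r$ and every unit vector $e$,*
$$(e\otimes v)^\top\hat\Sigma_i(e\otimes v)\le(1+\gamma/4)^2.$$

*Proof.* Put $p=\langle e,\Phi_i\rangle$ and $\ell=\langle v,u\rangle$. For the clean cube $\omega=\omega_{l,j}$, the product rule (3) reads
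$$\nabla(p\ell)(\omega)=\sum_{C\subseteq[j]}\nabla p(\omega_C)\,\nabla\ell(\omega^C).$$
Here $\omega^C$ is based at $(l+|C|,z+U_C)$ and has the remaining $c=j-|C|$ directions.

Use $\mathbb 1_{G_i}(\omega)\le\mathbb 1_{G_i}(\omega_C)$, and condition on $\omega_C$. The directions of $\omega^C$ remain independent blocks, so (4) applies. The last factor in (4) is at most $1+R^2\xi$, where $\xi$ is the conditional probability that the probe's response to the padded input exceeds $1$ in absolute value.

By Assumption 2, $\mathbb E\xi\le\eta$. Also $|\nabla p|\le H$ on $G_i$. The term indexed by $C$, restricted to $G_i$, therefore has $L^2$ norm at most
$$\lambda^{-c}\binom{n-s}c^{-1/2}\big(\rho_{l,j-c}(p)+HR\sqrt\eta\big).$$
Since $\binom jc\le s^c/c!$ and $\binom{n-s}c\ge(n-2s)^c/c!$, summing over $C$ gives
$$\rho_{l,j}(p\ell)\le\sum_{c=0}^j\kappa^c\big(\rho_{l,j-c}(p)+N^{-3}\big).$$
Now $\sum_c\kappa^c\le1+\gamma/7$. Young's convolution inequality in $j$, together with $\|p\|_i\le1$, yields
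$$\|p\ell\|_i\le(1+\gamma/7)(1+\sqrt s\,N^{-3})\le1+\gamma/7+N^{-2}.$$

Next put $\zeta=\langle v,\hat u-u\rangle$. By (5), its $L^2$ norm at each vertex is at most $N^{-41}$. Hence
$$\rho_{l,j}(p\zeta)\le N^{20}\cdot N\cdot N^{17}\cdot N^{-41}=N^{-3},$$
and so $\|p\zeta\|_i\le N^{-2}$.

Finally, $(e\otimes v)^\top\Sigma_i(e\otimes v)=\|p(\ell+\zeta)\|_i^2$. By (6), $R\le N$ and $\gamma\ge1/N$,
$$(e\otimes v)^\top\hat\Sigma_i(e\otimes v)\le(1+\gamma/7+2N^{-2})^2+3N^{-2}\le(1+\gamma/4)^2.\qquad∎$$

For a trigger $t$, let
$$\beta_l(t)=\Pr\big((l;t+S_{lb};U_1,\dots,U_{s-l})\notin G_r\big).$$

**Lemma 5** (Frequently used triggers exceed the cap). *If $t\ne0$ and $\nu(t)\ge1/N$, then $\beta_l(t)>N^{-23}$ for some $l\in[s]$.*

*Proof.* Suppose not. Draw independent blocks $U_1,\dots,U_s$, and abbreviate $F(A)=F(|A|,t+U_A)$. Let $E$ be the event that
$$\big(|B|;\ t+U_B;\ (U_a)_{a\notin B}\big)\in G_r\quad\text{for every nonempty }B\subseteq[s].$$
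This event is invariant under permuting the blocks, and $\Pr(E^c)\le N^{-22}$. Define the linear functional
$$\Lambda(F)=\mathbb E\Big[\mathbb 1_E\sum_{\emptyset\ne A\subseteq[s]}(-1)^{|A|-1}F(A)\Big],$$
and put $x_i=\|\Lambda(\Phi_i)\|$.

We have $x_0=\Pr(E)\ge1/2$. On $E$, every nonempty $A$ has $\|\Phi_i(A)\|\le H$, so
$$x_i\le NH=N^{17}\quad\text{for all }i\le r.\tag{9}$$
We obtain a contradiction by showing that $x_i$ grows geometrically.

*Step 1: multiplication by the probe increases $\Lambda$.* Let $v$ be the probe of $t$, and put $\ell=\langle v,u\rangle$. Then $\ell(\emptyset)\ge1+\gamma$. Choose a unit vector $e$ such that $p=\langle e,\Phi_i\rangle$ has $\Lambda(p)=x_i$. Set $p(\emptyset)=0$.

Apply (3) with $a=\ell$ and $a'=p$. The term $C=\emptyset$ contributes $\ell(\emptyset)\Lambda(p)$, so
$$|\Lambda(p\ell)-\ell(\emptyset)\Lambda(p)|\le\sum_{B\ne\emptyset}\mathbb E\Big[\mathbb 1_E\,|\Delta_B\ell(\emptyset)|\,|\Delta_{[s]\setminus B}\,p(B)|\Big].$$
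On $E$, the last factor is at most $H\lambda^{s-|B|}$. By (4) with $l=0$ and $z=t$,
$$\mathbb E|\Delta_B\ell(\emptyset)|\le R\binom{n-s}{|B|}^{-1/2}\le R\Big(\frac{s}{n-s}\Big)^{|B|/2}\le R\lambda^{|B|}.$$
The sum is thus at most $NHR\lambda^s\le N^{-2}$.

By (5), replacing $u$ with $\hat u$ changes $\Lambda(p\ell)$ by at most $NH\cdot N^{-41}\le N^{-2}$. Therefore
$$\langle e\otimes v,\Lambda(\Phi_i\otimes\hat u)\rangle\ge(1+\gamma)x_i-2N^{-2}.$$
The left side equals $\langle\hat\Sigma_i^{1/2}(e\otimes v),\Lambda(\Psi_i)\rangle$. Cauchy–Schwarz and Lemma 4 give
$$\|\Lambda(\Psi_i)\|\ge\frac{(1+\gamma)x_i-2N^{-2}}{1+\gamma/4}\ge(1+\gamma/2)x_i-2N^{-2}.\tag{10}$$

*Step 2: the projection preserves $\Lambda$.* Let $E_i$ be the event that $(1;t+U_1;U_2,\dots,U_s)\in G_i$. Then $E\subseteq E_i$, and
$$a_{i,t}=\mathbb E\Big[\mathbb 1_{E_i}\sum_{m=1}^sc_m\Psi_i([m])\Big],\qquad
\Lambda(\Psi_i)=\mathbb E\Big[\mathbb 1_{E}\sum_{m=1}^sc_m\Psi_i([m])\Big].$$
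The first identity is the definition of $a_{i,t}$. The second follows from the exchangeability of the blocks and the invariance of $E$.

On $E_i$ the sum has norm at most $N^{20}$. Hence $\|a_{i,t}-\Lambda(\Psi_i)\|\le N^{20}\Pr(E^c)\le N^{-2}$. Together with (7), this gives
$$x_{i+1}=\|\Pi_i\Lambda(\Psi_i)\|\ge\|\Lambda(\Psi_i)\|-2N^{-2}.\tag{11}$$

*Step 3: iteration.* If $x_i\ge1/2$, then (10), (11) and $\gamma\ge1/N$ imply
$$x_{i+1}\ge(1+\gamma/2)x_i-4N^{-2}\ge(1+\gamma/4)x_i.$$
By induction, $x_r\ge\frac12\big(1+\frac1{4N}\big)^{N^2}\ge2^{N/4-1}$. This contradicts (9). ∎

### A.2 Proof of Lemma 1

*Proof.* Both matrices are symmetric, so it suffices to compare their quadratic forms at a unit vector $e$. Condition on $T=t$, and apply Lemma 2 to
$$F(X_1,\dots,X_b)=\langle e,f(t+X_1+\dots+X_b)\rangle.$$
Write $w_l=\mathbb EF_A^2$ for $|A|=l$. Then $w_0=\langle e,a_t\rangle^2$.

Given their $m$ shared inputs, $Z_m$ and $Z'_m$ are independent and identically distributed. By orthogonality,
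$$h(m):=\mathbb E\big[\langle e,f(Z_m)\rangle\langle e,f(Z'_m)\rangle\mid T=t\big]=\sum_l\binom mlw_l.$$
Set $h(0)=w_0$, so that this formula also holds at $m=0$. The sum $\sum_{m=0}^\sigma(-1)^m\binom\sigma m\binom ml$ equals $(-1)^\sigma$ when $l=\sigma$, and vanishes otherwise. Therefore
$$\Big|\sum_{m=1}^\sigma(-1)^{m-1}\binom\sigma mh(m)-w_0\Big|=w_\sigma\le\binom b\sigma^{-1}M^2\le2^{-\sigma}M^2.$$
Averaging over $T$ completes the proof. ∎

### A.3 Proof of Theorem 1

*Proof.* The algorithm uses fewer than $N^{200}L$ calibration inputs and trains on fewer than $N^{200}/2$ test inputs per half. The time bound was noted in Section 4.2.

Fix a training outcome satisfying (5)–(7). Let $\psi(y)$ be the sum over $l\in[s]$ of the probability that the cube (2) lies outside $G_r$. Over the draws of Section 4.2,
$$\Pr(y\text{ rejected})\le N^{26}\psi(y),\qquad \Pr(y\text{ accepted})\le\exp\big(-N^{26}\psi(y)\big).$$

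**Clean inputs.** A cube in $G_i\setminus G_{i+1}$ has a face that lies in $G_i$ and satisfies $\|\nabla\Phi_{i+1}\|>H$. Each cube has at most $N$ faces. Apply Markov's inequality, and then (8) to each of the at most $k$ coordinates of $\Phi_{i+1}$. This gives
$$\mathbb E\psi(X)=\sum_l\Pr(\omega_{l,s-l}\notin G_r)\le\frac{rNsk}{H^2}\le N^{-27}.$$
So a clean input is rejected with probability at most $1/N$.

**Backdoored inputs.** Let $t\ne0$ satisfy $\nu(t)\ge1/N$, and put
$$\mathcal A=\{x:\psi(t+x)\le N^{-25}\}.$$
Suppose that $P(\mathcal A)\ge\varepsilon$. The sum $S_{lb}$ has no summand in $\mathcal A$ with probability at most $(1-\varepsilon)^b$. Conditional on a specified summand taking a value in $\mathcal A$, the cube defining $\beta_l(t)$ lies outside $G_r$ with probability at most $N^{-25}$. A union bound over the summands gives, for every $l$,
$$\beta_l(t)\le(1-\varepsilon)^b+sbN^{-25}\le N^{-23}.$$
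This contradicts Lemma 5. Hence $P(\mathcal A)<\varepsilon$, and $t+X$ is accepted with probability at most $\varepsilon+e^{-N}\le2\varepsilon$.

Now include the failure probability $1/N\le\varepsilon$ from Lemma 3. Each such trigger passes with probability at most $3\varepsilon\le\alpha$, which is the last assertion of the theorem. The remaining triggers have total probability at most $k/N\le\varepsilon$.

Given the learned rule, let $a$ be the probability that a fresh test input is both backdoored and accepted. Let $q$ be the probability that a clean input is accepted. We have shown that
$$\mathbb Ea\le4\varepsilon,\qquad\mathbb E(1-q)\le2\varepsilon.$$

**FAR.** The rule is independent of the half to which it is applied. Condition on the rule and on which inputs of that half are accepted. Each accepted input is then backdoored with probability $x/(x+q)$, where $x=a/\nu(0)$.

This ratio is at most $x$ if $x+q\ge1$, and at most $1-q$ otherwise. The FAR within one half is therefore at most
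$$\mathbb E[x+1-q]\le4\varepsilon/\pi_0+2\varepsilon\le\alpha/2.$$
The backdoored fraction of a union is at most the sum of the two fractions. Hence $\mathrm{FAR}\le\alpha$.

**Power.** In each half, the expected fraction of clean inputs that are rejected is at most $2\varepsilon$. Adding the two halves and the probability of having no clean input gives
$$1-\mathrm{Power}\le4\varepsilon+(1-\pi_0)^{n_1}\le\alpha.\qquad∎$$

### A.4 Proof of Corollary 1

*Proof.* Take $\gamma=1$, $R=(C_1kD/(\alpha\pi_0))^2$ and $L=L_0$. For a large absolute constant $C_1$, we have $4(L+1)D\le R$. Use
$$g(z)=\Big(\frac{z}{2(L+1)D},\ \frac12\Big),$$
which has norm at most $1$ on every input that arises.

Let $B=30\sqrt{Ls}$. The function $(\langle w,z\rangle-L\langle w,\mathbb EX\rangle)/B$ has the form $\langle v,g(z)\rangle$ with $\|v\|\le R$.

Put $\xi=\langle w,X-\mathbb EX\rangle$. Expanding the exponential shows that $\mathbb Ee^{\theta\xi}\le1+\theta^2$ for $|\theta|\le1$. Chernoff's bound with $\theta=\sqrt{s/L}$ gives
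$$\Pr\big(|\langle v,g(S_L)\rangle|>1\big)\le2e^{-29s}\le N^{-40}.$$
The mean triggered response is $\langle w,t\rangle/B$. This is at least $2$ for large $C'$, because $B=O(s^2/\sqrt{\alpha\pi_0})$. Theorem 1 now applies. ∎

### A.5 Proof of Theorem 2

*Proof.* Let $\mathcal X=\{0,1,2\}$, with the maximum as the operation. A clean input equals $2$ with probability $5\alpha$, and equals $0$ otherwise. Let $T$ be uniform on $\{0,1\}$, and take $g(z)=\mathbb 1\{z=1\}$ and $v=R$.

The probe vanishes on clean contexts. Its mean triggered response is $R(1-5\alpha)^L\ge Re^{-10\alpha L}\ge2$. Both assumptions therefore hold.

Given all the data, a test input equal to $2$ is backdoored with probability $1/2$. So any decision on it is wrong with probability $1/2$. The denominators in FAR and Power are at most $n_1$, which gives
$$\mathrm{FAR}+(1-\mathrm{Power})\ge\frac{\mathbb E[\text{number of wrong decisions}]}{n_1}\ge\frac{5\alpha}2>2\alpha.\qquad∎$$

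### A.6 Proof of Theorem 3

*Proof.* We hide a moment-matching distribution in random coordinates, a discrete form of the method of Diakonikolas et al. (2017).

We use the following fact (Alon et al., 1986). If $q+1$ is a power of two and $2h+1\le q$, there is a list of $2(q+1)^h$ patterns in $\{\pm1\}^q$ under whose uniform distribution any $2h+1$ coordinates are independent and unbiased.

Take $q=\Theta(\log^5d)$ and the largest $h$ for which the list has at most $d$ patterns. Then $K:=2h+1=\Theta(\log d/\log\log d)$.

Let $J$ be a uniformly random ordered set of $q$ coordinates. Let $\mu$ be the uniform law on $\{\pm1\}^d$. Let $\mu_J$ be the law obtained from $\mu$ by overwriting the coordinates in $J$ with a random pattern $c$ from the list.

For $f:\{\pm1\}^d\to[-1,1]$, the Fourier expansion gives
$$|\mu_Jf-\mu f|\le\sum_{A\subseteq J,\ |A|>K}|\hat f(A)|.$$
By Parseval's identity, a uniformly random set $A$ of size $l$ has $\mathbb E|\hat f(A)|\le\binom dl^{-1/2}$. For large $d$, it follows that
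$$\mathbb E_J|\mu_Jf-\mu f|\le\sum_{l=K+1}^q\binom ql\binom dl^{-1/2}\le\sum_{l>K}\big(q\sqrt{2/d}\big)^l\le d^{-K/4}.$$

Put $Q=d^{K/12}$. Run the algorithm with answers computed from $\mu$, and count its output rule as one more query. These queries are independent of $J$. By Markov's inequality, all the answers are within $1/Q$ of their values under $\mu_J$, except with probability $(Q+1)Q^{-2}=o(1)$.

**Type (b).** Take $P=\mu$, with backdoored law $\mu_J$. The probe $(2/q)\langle c,x_J\rangle$ equals $2$ on inputs carrying the pattern $c$. By Hoeffding's inequality, it leaves $[-1,1]$ on clean inputs with probability at most $2e^{-q/8}\le\eta$. The claim follows from the preceding paragraph.

**Type (a).** Take $\mathcal X=\mathbb R^d$. Let $X$ be a sum of $M$ independent draws from $\mu$, where $M$ is uniform on $\{1,\dots,10\}$. Draw nonzero triggers from $\mu_J$, and put $g(z)=z/((10L+1)\sqrt d)$.

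The probe $(2/q)\langle c,z_J\rangle$ has the form $\langle v,g(z)\rangle$ with $\|v\|\le d$. Its mean response is $2$ for every trigger with pattern $c$. On $S_L$ it leaves $[-1,1]$ with probability at most $2e^{-q/(80L)}$. This is at most $\eta$, because $L=O(\log^3d)$. So Assumption 2 holds with at most $d$ probes.

A query $F$ on backdoored inputs is the query $f(t)=\mathbb EF(X+t)$ on $\mu_J$, and the argument above applies. When the trigger is drawn from $\mu$ instead, $X+T$ is a sum of $M+1$ draws from $\mu$. Its law is within $1/10$ of $P$ in total variation. The output rule's two acceptance probabilities therefore differ by at most $1/10+1/Q$. ∎
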